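# Exponential sensitivity is unavoidable in high-dimensional smooth non-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how insensitive to its data an algorithm can be if it must return a point with gradient norm at most $\delta$. Losses are non-negative, at most 1 at the origin, 1-Lipschitz and 1-smooth. Algorithms may be randomized and have unlimited computation. We consider three requirements:

1. Changing every training loss by $1/N$ barely changes any expected test loss.
2. Two runs with the same seed on independent samples of size $N$ end close to each other.
3. The algorithm depends only on the empirical risk and is uniformly stable on samples of size $N$.

For each requirement, the least possible $N$ is $\exp(\Theta(\delta^{-2}))$ in the worst case over the dimension. The elementary exponential bound for gradient descent is therefore optimal, up to the constant in the exponent. This lower bound uses a dimension doubly exponential in $\delta^{-2}$. In every sufficiently large dimension $d$ with $\delta\le c/\ln^3d$, we show that the least $N$ is $\sqrt d$ for the first and third requirements and $d$ for the second, up to powers of $1/\delta$. For convex losses, all three quantities are polynomial in $1/\delta$, independently of $d$.

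**Keywords:** non-convex optimization; uniform stability; replicability; lower bounds

## 1. Introduction

An optimizer is expected to make the gradient small and to return a model that does not depend on accidents of the data. The DMAdam paper [1] pursues both aims. It states convergence theorems for smooth non-convex objectives, but supports stability only by retraining a network on slightly different data. We ask what a stability theorem could say, for DMAdam or for any other method.

For convex losses the question is well understood. Uniform stability [2] holds for gradient methods [3], and its optimal trade-off with convergence is known up to logarithms [4,5]. Ahn et al. [6] determined how reproducible convex optimization can be under inexact gradients.

Without convexity, one gradient step can double the distance between two runs. Reaching gradient norm $\delta$ takes $K\asymp\delta^{-2}$ steps, so the elementary bound on error amplification is $2^K$. The instability examples in [7,8] concern particular methods, and leave open that a better method avoids this growth. That is what happened for Nesterov's method on convex losses: it is exponentially unstable [9], yet a stable method attains nearly the same rate [5].

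We prove that no such repair exists in the non-convex case. The contributions, for the loss class of Assumption 1, are as follows.

- **The dimension-free exponent.** Tolerance to perturbations, approximate replicability and full-batch uniform stability each cost $\exp(\Theta(\delta^{-2}))$ once $d\ge\exp\exp(C\delta^{-2})$ (Theorem 1).
- **The dependence on dimension.** For large $d$ and $\delta\le c/\ln^3d$, these costs are $\sqrt d$, $d$ and $\sqrt d$, up to powers of $1/\delta$ (Theorem 2). In the worst case, even approximate replication of a training run needs nearly as many examples as parameters.
- **A separation.** A uniformly stable full-batch method can guarantee only $\delta\asymp(\ln n)^{-1/2}$ independently of dimension, whereas subsampling attains a power of $1/n$ (Corollary 1).

Section 2 gives the definitions. Section 3 constructs two benchmark functions, and Section 4 states the main results. Proofs are in the appendices.

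## 2. Preliminaries

### 2.1. Notation

The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$, coordinatewise. An example is identified with its loss function.

**Assumption 1.** Every loss belongs to the class $\mathcal L_d$ of functions $\ell:\mathbb R^d\to[0,\infty)$ such that $\ell(0)\le1$, $\|\nabla\ell\|\le1$, and $\nabla\ell$ is 1-Lipschitz.

The empirical risk of a sample $S$ is denoted by $f_S$. We compare losses, and random outputs $Z,Z'$, by
$$\|h\|_*=\max\{\sup|h|,\ \sup\|\nabla h\|,\ \operatorname{Lip}(\nabla h)\},\qquad \operatorname{gap}(Z,Z')=\sup_{\ell\in\mathcal L_d}|\mathbb E\ell(Z)-\mathbb E\ell(Z')|.$$

### 2.2. Three measures of sensitivity

An algorithm is any measurable function of its input losses and a random seed. It sees each loss in full. It is **$\delta$-accurate** if, on every instance, its output $x$ satisfies $\|\nabla f(x)\|\le\delta$ with probability at least $0.9$, where $f$ is the objective. Fix a sufficiently small absolute constant $\rho>0$.

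**Definition 1 (Perturbation).** $N_{\rm pert}(\delta,d)$ is the infimum of those $N$ for which some $\delta$-accurate algorithm $P$ satisfies $\operatorname{gap}(P(f),P(f'))\le\rho$ for all $f,f'\in\mathcal L_d$ with $\|f-f'\|_*\le1/N$.

This definition covers stochastic methods, since they can be run on a sample of identical losses.

**Definition 2 (Replication).** $N_{\rm rep}(\delta,d)$ is the least $n$ for which some algorithm $P$ has the following properties for every distribution on $\mathcal L_d$. Given $n$ independent examples, it is $\delta$-accurate for the population risk. For independent samples $S,S'$ and a shared seed,
$$\mathbb E\min\{1,\|P(S)-P(S')\|\}\le\rho.$$

This relaxes the replicability of [10], which requires identical outputs.

**Definition 3 (Uniform stability).** As in [1,3], let $\epsilon_{stab}$ be the supremum of $\operatorname{gap}(P(S),P(S'))$ over samples of size $n$ that differ in one example. An algorithm is **full-batch** if it depends on $S$ only through $f_S$. Then $N_{\rm stab}(\delta,d)$ is the least $n$ for which some full-batch algorithm is $\delta$-accurate for $f_S$ and has $\epsilon_{stab}\le\rho$.

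### 2.3. Reference algorithm

All our upper bounds come from the following standard method.

> **Algorithm 1** Gradient descent with optional noise
>
> **Require:** $K=\lceil40/\delta^2\rceil$, $\varsigma^2\in\{0,\delta^2/(40d)\}$, $x^1=0$
>
> 1: **for** $k=1$ to $K$ **do**
>
> 2: $\quad g^k=\nabla f(x^k)$, or the mean gradient of $B\ge K$ fresh examples
>
> 3: $\quad x^{k+1}=x^k-g^k+\varsigma\zeta^k$, with $\zeta^k\sim\mathcal N(0,I)$
>
> 4: **end for**
>
> 5: **return** $x^\tau$, with $\tau$ uniform on $\{1,\dots,K\}$

## 3. Two benchmark functions

We build losses $f_\theta$ such that every approximate stationary point encodes statements about $\theta$. Each statement is true for very few values of $\theta$, and the encoding can be read by a Lipschitz map.

**Definition 4.** An **$(M,\Lambda,\delta)$-family** consists of:

- losses $f_\theta\in\mathcal L_d$, indexed by $\theta\in\mathbb R^m$ with $m\ge2$;
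- a $\sigma$-finite measure space $A$ of labels;
- jointly measurable sets $\Theta_a\subset\mathbb R^m$, $a\in A$, each of standard Gaussian measure at most $e^{-M}$;
- a 2-Lipschitz map $X$ from $\mathbb R^d$ to the unit ball of $L^2(A)$.

They must satisfy
$$\|f_\theta-f_{\theta'}\|_*\le\Lambda\|\theta-\theta'\|_\infty,\tag{1}$$
$$\|\nabla f_\theta(x)\|\le\delta\quad\Longrightarrow\quad\int_A X(x)_a^2\,\mathbf 1[\theta\in\Theta_a]\,da\ge0.99.\tag{2}$$

Adding unused coordinates extends a family to any larger dimension. Both constructions use the convex, 1-Lipschitz and 1-smooth functions
$$\Psi_R(y)=\sqrt{1+(\|y\|-R)_+^2}-1.$$

### 3.1. Doubling in every layer

The first function has $J+1$ layers, each of which doubles the length of the encoded statements. Its couplings have a favorable sign, an idea used in the chain of Carmon et al. [11]. Local failures are corrected by a two-out-of-three rule, as in von Neumann's reliable circuits [12].

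**Nodes and labels.** Let $m=10^J$. For $0\le j\le J$, define node sets $\mathcal V_j$ and label sets $A_j$ by
$$\mathcal V_0=\{1,\dots,m\},\quad \mathcal V_{j+1}=\mathcal V_j^3,\qquad A_0=\{\pm1\},\quad A_{j+1}=\{12,13,23\}\times A_j\times A_j.$$
A label $\omega$ at $i\in\mathcal V_0$ makes the *claim* $(i,\omega)$, a guess for the sign of $\theta_i$. A label at $\nu=(\nu_1,\nu_2,\nu_3)$ selects two of the three children, gives each a label, and makes the claims of both. A label in layer $j$ thus makes $2^j$ claims.

Let $\operatorname{err}(\nu,a)$ be the maximum of $-\omega\theta_i$ over these claims. For $\nu\in\mathcal V_j$, define the diagonal matrix
$$(H_\nu)_{aa}=\min\{1,\ (J\operatorname{err}(\nu,a)-j)_+\}.$$
Call $a$ *acceptable* at $\nu$ if this entry is less than 1. The tolerance increases with $j$, so
$$\text{a label formed from two acceptable labels has entry }0.\tag{3}$$

**Variables.** Each $\nu\in\mathcal V_j$ carries a vector $y_\nu\in\mathbb R^{A_j}$. Write $\mathbb E_j$ for the average over $\mathcal V_j$. We give $x=(y_\nu)_\nu$ the Euclidean norm
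$$\|x\|^2=\frac1{J+1}\sum_{j=0}^J\mathbb E_j\|y_\nu\|^2.\tag{4}$$

Let $\hat y=\chi(y)$, where $\chi$ is a radial cutoff with a fixed smooth non-decreasing profile. It is the identity for $\|y\|\le2$, and its profile is constant and at most 3 for $\|y\|\ge3$. Put $p_\nu=(1,1)$ in layer 0. In the other layers put
$$p_\nu=(\hat y_{\nu_1}\otimes\hat y_{\nu_2},\ \hat y_{\nu_1}\otimes\hat y_{\nu_3},\ \hat y_{\nu_2}\otimes\hat y_{\nu_3}).$$

- **Layered function:**
$$F_\theta(x)=\frac1{J+1}\sum_{j=0}^J\mathbb E_j\big[W_\nu(y_\nu)-\gamma\langle\hat y_\nu,p_\nu\rangle\big],\tag{5}$$
where $W_\nu(y)=\frac12\langle\hat y,H_\nu\hat y\rangle+\frac12\|\hat y_-\|^2+\Psi_1(y)$, and $\gamma>0$ is a small absolute constant.

**Proposition 1.** *For all large $J$, a shift and rescaling of (5) by absolute constants gives a $(2^{J/2}/50,\ CJ,\ c/\sqrt J)$-family. Its dimension is at most $\exp\exp(CJ)$.*

**Proof.** See Appendix B.1. □

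### 3.2. Doubling in nearly linear dimension

The second function stores a vector at successively finer resolutions, using only three registers. A periodic clock variable moves through the resolutions. It can be stationary only when the finest copy is close to the data.

We use two classical results. By the Johnson–Lindenstrauss lemma [13], any $N$ points of a Hilbert space map into $\mathbb R^k$, with $k\le C\ln N$, so that every distance is multiplied by a factor in $[1,2]$. By Kirszbraun's theorem [14], a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

**Encoding.** Let $m=4^J$, $Q=[-1,1]^m$ and $\lambda_j=2^{j-J}$. Write $[\theta]$ for the projection of $\theta$ onto $Q$. Define unit vectors in $L^2(\mathbb R^m)$ by
$$\Phi(u)_a=(2/\pi)^{m/4}e^{-\|a-u\|^2},\qquad\text{so that}\qquad\langle\Phi(u),\Phi(u')\rangle=e^{-\|u-u'\|^2/2}.$$
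This formula shows that $\Phi$ is 1-Lipschitz and that
$$\|\Phi(2u)-\Phi(2u')\|\le2\|\Phi(u)-\Phi(u')\|,\qquad \min\{\|u-u'\|,2\}\le2\|\Phi(u)-\Phi(u')\|.\tag{6}$$

Take a $1/m$-net of $Q$ with at most $(3m^2)^m$ points. Apply the Johnson–Lindenstrauss lemma to its image under $\Phi$, together with $0$, and extend the embedding and its inverse. This gives:

- a 2-Lipschitz map $E:L^2(\mathbb R^m)\to\mathbb R^k$ with $E(0)=0$ and $k\le Cm\ln m$;
- a 1-Lipschitz map $R$ from $\mathbb R^k$ to the unit ball of $L^2(\mathbb R^m)$, which inverts $E$ on these points.

The encoder $e=E\circ\Phi$ then satisfies
$$\|e(u)\|\le2,\qquad\|R(e(u))-\Phi(u)\|\le3/m\qquad(u\in Q).\tag{7}$$

**Changing resolution.** For $0\le j\le J$, put $\beta_j(y)=\operatorname{dist}(R(y),\Phi(\lambda_jQ))$. On the set $\{\beta_j\le1/20\}$, let $u_j(y)\in Q$ be the point attaining this distance. By Lemma A.5 and (6), the maps
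$$U_j(y)=u_j(y)/\sqrt m,\qquad \phi_{j+1}(y)=e(\lambda_{j+1}u_j(y))\quad(j<J)$$
are well defined and $C$-Lipschitz on that set. Extend them to $\mathbb R^k$, keeping $\|\phi_{j+1}\|\le2$.

**Variables.** These are a clock $t\in\mathbb R$, a vector $v\in\mathbb R^m$, and registers $y_0,y_1,y_2\in\mathbb R^k$. Register indices are read modulo 3. Let $\bar v$ be the projection of $v$ onto $Q/\sqrt m$. Define the targets $\psi_0=e(\bar v)$ and $\psi_j=\phi_j(y_{j-1})$ for $j\ge1$. For $0\le j\le J$, put
$$V_j(v,y)=\min\{1,\ \|U_j(y)-\bar v\|+20\beta_j(y)\},$$
$$G_j=V_j(v,y_j)+C_1\min\{6,\|y_j-\psi_j\|\}.$$
Here $C_1$ is an absolute constant with $C_1\ge2+2\max_j\operatorname{Lip}(V_j)$.

Let $\kappa=0.01/(J+2)$, and let $r$ be a sufficiently small constant multiple of $\kappa$. Let $\tilde G_j$ be the smoothing of $G_j$ at radius $r$ given by Lemma A.1, taken in the variables on which $G_j$ depends. Set $\tilde G_{-1}=0$ and $\tilde G_{J+1}=0.01$. For $t=j+s$, with $-1\le j\le J$ and $0\le s\le1$, define
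$$\mathcal C=(1-\sigma(s))\tilde G_j+\sigma(s)\tilde G_{j+1}-\kappa t,\qquad\sigma(s)=\sin^2(\pi s/2).$$
The values and gradients agree at $t=-1$ and $t=J+1$. We extend $\mathcal C$ periodically in $t$.

- **Cyclic function:**
$$F_\theta=\mathcal C+C_2\Big[\Psi_0\big(v-[\theta]/\sqrt m\big)+\sum_{i=0}^2\Psi_2(y_i)\Big],\tag{8}$$
where $C_2$ is a large absolute constant.

**Proposition 2.** *For all large $J$ and $0<\delta\le cJ^{-3}$, a shift and rescaling of (8) gives an $(m/500,\ C\delta J^2,\ \delta)$-family. Its dimension is at most $Cm\ln m$.*

**Proof.** See Appendix B.2. □

## 4. Stability analysis

Theorem 1 identifies the dimension-free exponent, and Theorem 2 gives the dependence on dimension. Corollary 1 then compares full-batch and stochastic methods. Assumption 1 holds throughout.

### 4.1. The dimension-free exponent

**Theorem 1.** *Let $0<\delta\le c$, and let $N$ be any of $N_{\rm pert}$, $N_{\rm rep}$ and $N_{\rm stab}$. Then*
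$$N(\delta,d)\le\exp(C\delta^{-2})\quad\text{for every }d,$$
$$N(\delta,d)\ge\exp(c\delta^{-2})\quad\text{for every }d\ge\exp\exp(C\delta^{-2}).$$

**Proof.** See Appendix B.3. □

The lower bounds in [7–9] follow the trajectory of a specified method. Theorem 1 uses only the fact that the output is nearly stationary. Momentum, adaptive step sizes, regularization, injected noise and unlimited computation therefore cannot avoid it. In the worst case, the losses must be known to a number of bits proportional to the iteration count of gradient descent.

For convex losses the gradient step is non-expansive. The factor $2^K$ in Lemma A.4 then becomes $K$, and all three quantities are $\delta^{-O(1)}$, in agreement with [3,6].

### 4.2. Dependence on dimension

**Theorem 2.** *If $d\ge C$ and $0<\delta\le c/\ln^3d$, then*
$$\frac{c\sqrt d}{\delta\ln^3d}\le N_{\rm pert}(\delta,d),\ N_{\rm stab}(\delta,d)\le\frac{C\sqrt d}{\delta^3},\qquad \frac{cd}{\ln^6d}\le N_{\rm rep}(\delta,d)\le\frac{Cd}{\delta^6}.$$

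**Proof.** See Appendix B.3. □

The closest earlier result is due to Hopkins et al. [15], who relate *exact* replicability of mean estimation to isoperimetry and obtain dimension-dependent lower bounds. That obstruction disappears when outputs need only be close, because empirical means of vectors in the unit ball are already close. Theorem 2 shows that non-convexity brings it back, even when a constant distance between outputs is allowed. Fleming and Yoshida [16] prove sensitivity lower bounds for all approximation algorithms in a different, combinatorial setting. Our upper bounds use known arguments for noisy gradient methods [17] and correlated sampling [18,19].

### 4.3. Full-batch and stochastic methods

**Corollary 1.** *For large $n$, the best accuracy that a full-batch algorithm with $\epsilon_{stab}\le\rho$ can guarantee in all dimensions is $\delta=\Theta((\ln n)^{-1/2})$. A minibatch algorithm attains $\epsilon_{stab}\le\rho$ with $\delta=O(n^{-1/6})$.*

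**Proof.** See Appendix B.3. □

The exponent $1/6$ is not optimized. Charles and Papailiopoulos [7] gave an example on which SGD is stable and gradient descent is not. Amir et al. [20] separated the iteration counts of full-batch and stochastic methods in convex learning. Corollary 1 gives an exponential separation in sample size against every full-batch algorithm.

The lower bounds on $N_{\rm pert}$ and $N_{\rm rep}$ apply to DMAdam whenever it is tuned to be $\delta$-accurate. This holds for any schedules, and whether it returns the best, a random or the last iterate. The bound on $N_{\rm stab}$ applies only to its exact-gradient version.

## 5. Conclusion

Smoothness and bounded gradients suffice for dimension-free convergence in polynomially many steps. They do not suffice for dimension-free polynomial guarantees of reproducibility, whatever the algorithm. A proof that training is reproducible must therefore use more about the losses.

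The results are worst-case statements over training and test losses. They do not determine the uniform stability of minibatch DMAdam. The exact powers of $\delta$ in Theorem 2 remain open, as does the range of dimensions between Theorems 1 and 2.

## Appendix A. Auxiliary lemmas

**Lemma A.1 (Smoothing).** *Let $h$ be bounded and $L$-Lipschitz on a Euclidean space, and let $r>0$. There is an $L$-Lipschitz function $\tilde h$ with values in $[\inf h,\sup h]$ such that $|\tilde h-h|\le Lr$ and $\operatorname{Lip}(\nabla\tilde h)\le CL/r$. Moreover, let $p$ be a unit vector such that*
$$h(x'+sp)\ge h(x')+s\qquad\text{for }\|x'-x\|\le r,\ 0<s\le r.$$
*Then $\langle\nabla\tilde h(x),p\rangle\ge1$.*

**Proof.** Take $\lambda=r/(3L)$ and
$$\tilde h(x)=\sup_u\inf_w\Big[h(x+u+w)+\frac{\|w\|^2}{2\lambda}-\frac{\|u\|^2}{\lambda}\Big].$$
By the Lasry–Lions theorem [21], $\nabla\tilde h$ is $C/\lambda$-Lipschitz, independently of dimension. The Lipschitz, range and approximation bounds follow directly from the formula.

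Since $h$ is $L$-Lipschitz, we may restrict to $\|w\|\le2L\lambda$ and $\|u\|\le L\lambda$. Then $\|u+w\|\le r$, so the last hypothesis gives $\tilde h(x+sp)\ge\tilde h(x)+s$. □

**Lemma A.2 (Noise sensitivity).** *Let $\theta,\theta'$ be jointly Gaussian standard vectors with cross-covariance $(1-s)I$, where $0<s\le1$. Let $Y$ map $\mathbb R^m$ to the unit ball of $L^2(A)$, with $Y(\theta)_a=0$ unless $\theta\in\Theta_a$. Then*
$$\mathbb E\langle Y(\theta),Y(\theta')\rangle\le e^{-Ms/2}.$$

**Proof.** This is the standard small-set expansion argument. Gaussian hypercontractivity [22] states that $\mathbb E[h(\theta)h(\theta')]\le\|h\|_{2-s}^2$. If $h$ vanishes outside $\Theta_a$, Hölder's inequality bounds the right side by $e^{-Ms/(2-s)}\|h\|_2^2$. Apply this to $h=Y(\cdot)_a$ and integrate over $a$. □

**Lemma A.3 (Lower bounds from a family).** *Suppose an $(M,\Lambda,\delta)$-family exists in dimension $d$, with $M\ge20$ and $\Lambda\ge\delta$. Then, at accuracy $\delta/3$,*
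$$N_{\rm pert},\ N_{\rm stab}\ge\frac c\Lambda\sqrt{\frac M{\ln m}},\qquad N_{\rm rep}\ge\frac{cM\delta^2}{\Lambda^2\ln m}.$$

**Proof.** *Perturbation.* Let $P$ be $\delta/3$-accurate. Put $\bar f_\theta=\frac14+\frac12f_\theta$ and
$$p_\theta(a)=\mathbb E\,X(P(\bar f_\theta))_a^2,\qquad Y(\theta)_a=\sqrt{p_\theta(a)}\,\mathbf 1[\theta\in\Theta_a].$$
Then $\int p_\theta\le1$, and (2) gives $\|Y(\theta)\|^2\ge0.89$.

Apply Lemma A.2 with $s=20/M$. We also have $\mathbb E\|\theta-\theta'\|_\infty\le C\sqrt{s\ln m}$. By Markov's inequality and (1), some pair $\theta,\theta'$ satisfies
$$\langle Y(\theta),Y(\theta')\rangle\le0.01,\qquad\|\bar f_\theta-\bar f_{\theta'}\|_*\le\varepsilon:=C\Lambda\sqrt{\ln m/M}.$$

Let $T=\{a:Y(\theta)_a>Y(\theta')_a\}$. Outside $T$ we have $Y(\theta)^2\le Y(\theta)Y(\theta')$, and on $T$ we have $Y(\theta')^2\le Y(\theta)Y(\theta')$. Hence
$$\int_Tp_\theta\ge0.89-0.01,\qquad\int_Tp_{\theta'}\le0.01+0.11.$$
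The function $h(x)=\int_TX(x)_a^2\,da$ is 4-Lipschitz and takes values in $[0,1]$. Its expectations at the two outputs differ by at least $0.76$.

Smooth $h$ with error at most $0.1$ by Lemma A.1, and divide by an absolute constant to obtain a member of $\mathcal L_d$. This shows that $\operatorname{gap}(P(\bar f_\theta),P(\bar f_{\theta'}))\ge c_0$, where $c_0$ is absolute. We fix $\rho<\min\{c_0,1/3\}$. Then $N_{\rm pert}\ge1/\varepsilon$.

*Uniform stability.* If $n\varepsilon\le1/4$, the function $\bar f_\theta+n(\bar f_{\theta'}-\bar f_\theta)$ belongs to $\mathcal L_d$. Start with $n$ copies of $\bar f_\theta$ and replace one of them by this function. The empirical risk changes from $\bar f_\theta$ to $\bar f_{\theta'}$. A full-batch algorithm therefore has $\epsilon_{stab}\ge c_0$.

*Replication.* Put $\eta=c\delta/(\Lambda\sqrt{\ln m})\le1$. Suppose that $n\le M\eta^2/20$, and let $s=\eta^2/n$. Draw $\theta\sim\mathcal N(0,(1-s)I)$. Given $\theta$, an example is $f_z$ with $z\sim\mathcal N(\theta,\eta^2I)$.

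The means $\bar z,\bar z'$ of the parameters in two samples are standard Gaussian, with cross-covariance $(1-s)I$. The residual arrays $(z_i-\bar z)_i$ and $(z_i'-\bar z')_i$ are independent of each other and of $(\bar z,\bar z')$.

If the constant in $\eta$ is small, (1) shows that the population risk is within $\delta/300$ of $f_\theta$ in $\|\cdot\|_*$. It also gives $\mathbb E\|f_{\bar z}-f_\theta\|_*\le\delta/300$. A $\delta/3$-accurate learner thus satisfies $\|\nabla f_{\bar z}(P(S))\|\le\delta$ with probability at least $0.89$.

Let $Z_a=X(P(S))_a\mathbf 1[\bar z\in\Theta_a]$, and define $Z'$ in the same way from $S'$. For each fixed seed, apply Lemma A.2 to $Y(\bar z)=\mathbb E[\,|Z|\mid\bar z]$, where the absolute value is coordinatewise. By the independence above,
$$\mathbb E\langle|Z|,|Z'|\rangle\le e^{-10}.$$

With probability at least $0.77$, we therefore have $\|Z\|^2,\|Z'\|^2\ge0.99$ and $\langle Z,Z'\rangle\le0.01$. On this event $\|Z-Z'\|\ge1.4$, while $Z$ and $Z'$ are within $0.1$ of $X(P(S))$ and $X(P(S'))$. Since $X$ is 2-Lipschitz, $\|P(S)-P(S')\|\ge0.6$. The expectation in Definition 2 thus exceeds $1/3$ for some $\theta$. □

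**Lemma A.4 (Upper bounds).** *For $0<\delta\le1$ and every $d$, all three quantities are at most $\exp(C\delta^{-2})$. Also, $N_{\rm pert},N_{\rm stab}\le C\sqrt d/\delta^3$ and $N_{\rm rep}\le Cd/\delta^6$.*

**Proof.** In Algorithm 1, put $w^k=g^k-\nabla f(x^k)-\varsigma\zeta^k$. Then $\mathbb E\|w^k\|^2\le\delta^2/20$. Smoothness gives
$$f(x^{k+1})\le f(x^k)-\tfrac12\|\nabla f(x^k)\|^2+\tfrac12\|w^k\|^2.$$
Hence $\mathbb E\|\nabla f(x^\tau)\|^2\le\delta^2/10$, and the algorithm is $\delta$-accurate. These bounds and the Cauchy–Schwarz inequality also give $\mathbb E\|x^\tau\|^2\le CK^2\delta^2\le C/\delta^2$.

Suppose two objectives have gradients that differ everywhere by at most $\varepsilon$. For the empirical risks of neighboring samples we may take $\varepsilon=2/n$.

*Without noise.* The gradient step is 2-Lipschitz, so the two exact-gradient runs stay within $2^K\varepsilon$ of each other. Likewise, a run with fresh batches stays within expected distance $2^K/\sqrt B$ of the exact population run. Taking $\varepsilon\le\rho2^{-K}$, or $B=\lceil4^{K+1}/\rho^2\rceil$ and $n=KB$, proves the first assertion.

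*With noise.* By the chain rule for relative entropy, the output laws of the two exact-gradient runs satisfy
$$\mathrm{KL}(\mu\|\mu')\le K\varepsilon^2/(2\varsigma^2)\le C\varepsilon^2d/\delta^4.$$
Every test loss satisfies $\ell(x)\le1+\|x\|$. Using Cauchy–Schwarz and $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le\mathrm{KL}(\mu\|\mu')$, we obtain
$$\Big|\int\ell\,d(\mu-\mu')\Big|\le\Big(2\int\ell^2\,d(\mu+\mu')\Big)^{1/2}\mathrm{KL}(\mu\|\mu')^{1/2}\le C\varepsilon\sqrt d/\delta^3.$$

For replication, let $\mu_S$ be the output law given the $K$ batches, and let $\mu$ be that of the exact population run. Batch $k$ is independent of $x^k$, so
$$\mathbb E_S\,\mathrm{KL}(\mu_S\|\mu)\le K/(2B\varsigma^2)\le Cd/(B\delta^4).$$
Laws dominated by one $\sigma$-finite measure can be sampled from a shared seed so that any two samples differ with probability at most twice their total variation distance [18,19]. Here the dominating measure is Lebesgue measure plus an atom at $0$. By Pinsker's inequality, $B=\lceil Cd/\delta^4\rceil$ suffices. □

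**Lemma A.5 (Nearest points).** *Let $Q'\subset\mathbb R^m$ be compact and convex. On the set of points within distance $1/20$ of $\Phi(Q')$, the nearest-point map onto $\Phi(Q')$ is single-valued and 3-Lipschitz.*

**Proof.** Let $\Phi(u),\Phi(u')$ be nearest points to $h,h'$. If $\|h-h'\|\ge1/20$, the triangle inequality gives the Lipschitz bound.

Otherwise $\|\Phi(u)-\Phi(u')\|\le0.15$, so $l=\|u-u'\|\le0.2$. Suppose $l>0$, and put $\Gamma(s)=\Phi(u+s(u'-u)/l)$. Differentiating the kernel gives
$$\|\Gamma'\|=1,\qquad\langle\Gamma,\Gamma''\rangle=-1,\qquad\|\Gamma''\|=\sqrt3.$$
On $[0,l]$ we have $\|h-\Gamma\|\le1/4$, and hence $\langle h,\Gamma''\rangle\le-1/2$.

Optimality gives $\langle h,\Gamma'(0)\rangle\le0\le\langle h',\Gamma'(l)\rangle$. Therefore
$$-\|h-h'\|\le\langle h,\Gamma'(l)\rangle\le-l/2.$$
Thus $l\le2\|h-h'\|$, which also proves uniqueness. □

## Appendix B. Proofs of the main results

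### B.1. Proof of Proposition 1

In Steps 1–4, the constants do not depend on $\gamma\le1$ or on $J$.

**Step 1: regularity.** The bracket in (5) is a function of at most four vectors. It is bounded below by $-C$, vanishes at the origin, and is $C$-Lipschitz and $C$-smooth, independently of their dimensions.

Each child of a uniformly random node is uniform in its own layer. Averaging the Lipschitz bounds and the two-sided Taylor bounds therefore shows that $F_\theta$ is $C$-Lipschitz and $C$-smooth in the norm (4).

Only the matrices $H_\nu$ depend on $\theta$, and their entries are $J$-Lipschitz for $\|\cdot\|_\infty$. The same averaging gives $\|F_\theta-F_{\theta'}\|_*\le CJ\|\theta-\theta'\|_\infty$. An absolute shift and rescaling thus gives members of $\mathcal L_d$ that satisfy (1).

**Step 2: the gradient.** For the norm (4), the gradient block at $\nu\in\mathcal V_j$ is
$$g_\nu=\nabla W_\nu(y_\nu)-\gamma D\chi(y_\nu)^\top(p_\nu+q_\nu),\qquad q_\nu=\sum_{l=1}^3\mathbb E\big[\partial_l\langle\hat y_\mu,p_\mu\rangle\mid\mu_l=\nu\big].$$
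Here $\mu$ is uniform on $\mathcal V_{j+1}$, and $\partial_l$ is the derivative in the $l$-th child argument $\hat y_{\mu_l}$. In the top layer $q_\nu=0$. Both $p_\nu$ and $q_\nu$ have norm at most $C$.

Suppose that $\|\nabla F_\theta(x)\|^2\le\gamma^5/(J+1)$. Then $\mathbb E_j\|g_\nu\|^2\le\gamma^5$ in every layer. Call $\nu$ *quiet* if $\|g_\nu\|\le\gamma^2$. At most a fraction $\gamma$ of each layer is not quiet.

At a quiet node, $\|\nabla W_\nu(y_\nu)\|\le C\gamma$. All three terms of $W_\nu$ have non-negative radial derivatives, so $\|y_\nu\|\le1+C\gamma<2$. The cutoff is thus inactive, and
$$\nabla W_\nu(y_\nu)=H_\nu y_\nu-(y_\nu)_-+\alpha_\nu y_\nu.\tag{9}$$
Here $\alpha_\nu\ge0$, and $\alpha_\nu>0$ only if $\|y_\nu\|>1$. In each coordinate, the three terms in (9) have the same sign. Consequently,
$$\|H_\nu y_\nu\|\le C\gamma,\qquad\|(y_\nu)_-\|\le C\gamma.\tag{10}$$

**Step 3: feedback from the next layer is nearly non-negative.** By (10) and the bound on non-quiet nodes, $\mathbb E_j\|(\hat y_\nu)_-\|\le C\gamma$ in every layer.

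Each derivative in $q_\nu$ is a sum of two products $Yw$. Here $Y$ is a block of $\hat y_\mu$ or its transpose, and $w$ is the cut-off vector of another child. Coordinatewise,
$$(Yw)_-\le Y_-w_++Y_+w_-.$$
Since $Y$ and $w$ have Euclidean norm at most 3, Jensen's inequality gives $\mathbb E_j\|(q_\nu)_-\|\le C\gamma$.

Call $\nu$ *sound* if it is quiet and $\|(q_\nu)_-\|\le1/4$. At most a fraction $C_3\gamma$ of each layer is not sound, where $C_3$ is absolute.

**Step 4: propagation.** Call $\nu$ *active* if it is quiet and $\|y_\nu\|\ge1$. We claim that a sound node is active if it lies in layer 0, or if at least two of its three children are active.

For an active node $u$, let $y_u^\circ$ be the positive part of $y_u$, restricted to acceptable labels. By (10), $\|y_u-y_u^\circ\|\le C\gamma$.

If $\nu$ has active children $u,u'$, let $\xi$ be the normalization of $y_u^\circ\otimes y_{u'}^\circ$, placed in the corresponding block. Then $\langle p_\nu,\xi\rangle=\|y_u^\circ\|\|y_{u'}^\circ\|$. If $\nu=i$ lies in layer 0, let $\xi$ be the basis vector of a sign $\omega$ with $\omega\theta_i\ge0$. In both cases, by (3) and for small $\gamma$,
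$$\xi\ge0,\qquad\|\xi\|=1,\qquad H_\nu\xi=0,\qquad\langle p_\nu,\xi\rangle\ge3/4.$$
Soundness and (9) now give
$$-\gamma^2\le\langle g_\nu,\xi\rangle\le\alpha_\nu\langle y_\nu,\xi\rangle-\gamma/2.$$
Thus $\alpha_\nu>0$, which proves the claim.

Let $b_j$ be the fraction of inactive nodes in layer $j$. The children of a uniform node are independent, so
$$b_0\le C_3\gamma,\qquad b_{j+1}\le3b_j^2+C_3\gamma.$$
For $\gamma\le1/(12C_3)$, induction gives $b_j\le2C_3\gamma$ for all $j$.

**Step 5: reading the labels.** Let $A$ consist of the triples $(j,\nu,a)$ with $J/2\le j\le J$. Use the uniform probability measure on $j$, then the uniform probability measure on $\nu\in\mathcal V_j$, and counting measure on $a\in A_j$. Let $X(x)$ list the projections of the vectors $y_\nu$ onto their unit balls. Then $\|X\|\le1$, and $X$ is $\sqrt2$-Lipschitz.

A node in layer $j$ is a tuple of $3^j$ indices. Call it *simple* if they are distinct. At most a fraction $9^J/m=0.9^J$ of each layer is not simple.

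For simple $\nu$, let $\Theta_{(j,\nu,a)}$ be the set of $\theta$ for which $a$ is acceptable. For other nodes, let it be empty. At a simple node, acceptability requires $\omega\theta_i>-2$ for $2^j$ distinct indices. Each set therefore has Gaussian measure at most
$$0.98^{2^j}\le\exp(-2^{J/2}/50).$$

By Step 4 and (10), the integral in (2) is at least $1-C\gamma-0.9^J$. This exceeds $0.99$ for a small absolute $\gamma$ and large $J$.

Finally, $|\mathcal V_j|=m^{3^j}$ and $3|A_j|=6^{2^j}$, which gives the dimension bound. □

### B.2. Proof of Proposition 2

**Step 1: changing resolution preserves accuracy.** By (6) and (7), for $u\in Q$,
$$V_j(v,e(\lambda_ju))\le\|u/\sqrt m-\bar v\|+C/m.$$
If $V_j(v,y)<1$, then $\beta_j(y)<1/20$, and we may apply this bound at level $j+1$ with $u=u_j(y)$. If $V_j(v,y)=1$, we use $V_{j+1}\le1$. Thus, for all $v,y$ and $0\le j<J$,
$$V_0(v,\psi_0)\le C/m,\qquad V_{j+1}(v,\phi_{j+1}(y))\le V_j(v,y)+C/m.\tag{11}$$

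**Step 2: consequences of stationarity.** Suppose that $\|\nabla F_\theta\|\le c_1\kappa^2$, where $c_1$ is a sufficiently small constant. The functions $\tilde G_j$ are bounded by $C$ and are $C$-Lipschitz. For large $C_2$, stationarity in $v$ and in the registers therefore gives
$$\|v-[\theta]/\sqrt m\|\le0.01,\qquad\|y_i\|\le3.\tag{12}$$

Write $t=j+s$ within one period. Stationarity in $t$ gives $\sigma'(s)(\tilde G_{j+1}-\tilde G_j)\ge\kappa/2$. Since $0\le\sigma'\le\min\{\pi/2,\pi\sqrt\sigma\}$,
$$\tilde G_{j+1}-\tilde G_j\ge\kappa/4,\qquad\sigma(s)\ge c_2\kappa^2.\tag{13}$$
The constant $c_2$ does not depend on $c_1$, and we take $c_1<c_2$.

**Step 3: only the last phase can be stationary.** Suppose that $j<J$, and put $w=y_{j+1}-\psi_{j+1}$. By (12), $\|w\|\le5$.

Assume first that $\|w\|\ge C_4r$, where $C_4$ is a large constant. Consider moving the register $y_{j+1}$ in the direction $w/\|w\|$. Throughout the ball of radius $2r$ about the current point, the vector $y_{j+1}-\psi_{j+1}$ has norm less than 6 and makes an angle of at most $\pi/3$ with $w$. In that ball, $G_{j+1}$ therefore increases in this direction at rate at least
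$$C_1/2-\operatorname{Lip}(V_{j+1})\ge1.$$
By Lemma A.1, the corresponding derivative of $\tilde G_{j+1}$ is at least 1.

The function $\tilde G_j$ does not depend on this register. The derivative of $\Psi_2(y_{j+1})$ is non-negative, because $\Psi_2$ is convex and is minimized at $\psi_{j+1}$. Hence $\|\nabla F_\theta\|\ge\sigma(s)\ge c_2\kappa^2$, a contradiction.

It follows that $\|w\|<C_4r$. Then (11) and Lemma A.1 give
$$\tilde G_{j+1}\le V_{j+1}(v,\psi_{j+1})+Cr\le\tilde G_j+Cr+C/m.$$
This contradicts (13) when $r/\kappa$ is small and $J$ is large. We conclude that $j=J$.

**Step 4: reading the labels.** By (13), $\tilde G_J\le0.01$, so $V_J(v,y_J)\le0.02$. Together with (12), this shows that $u=u_J(y_J)$ satisfies
$$\|R(y_J)-\Phi(u)\|\le0.001,\qquad\|u-[\theta]\|\le0.03\sqrt m.\tag{14}$$

Let $A=\mathbb R^m$ with Lebesgue measure, and define
$$X(x)=R(y_J),\qquad\Theta_a=\{\theta:\|[\theta]-a\|\le0.6\sqrt m\}.$$
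The function $\Phi(u)^2$ is the density of $\mathcal N(u,I/4)$. It has mass $1-o(1)$ within distance $0.57\sqrt m$ of $u$. Thus (14) implies the conclusion of (2) for large $J$.

For standard Gaussian $\theta$, the variables $([\theta]_i-[a]_i)^2$ are independent and lie in $[0,4]$. Each has mean at least
$$\operatorname{Var}([\theta]_i)=1-\sqrt{2/(\pi e)}>1/2.$$
Since $\|[\theta]-a\|\ge\|[\theta]-[a]\|$, Hoeffding's inequality bounds the measure of $\Theta_a$ by $e^{-m/500}$.

**Step 5: normalization.** We have $F_\theta\ge-1$ and $F_\theta(0)\le C$. The function $F_\theta$ is $C$-Lipschitz and $CJ$-smooth. Only its $\Psi_0$ term depends on $\theta$. The first three derivatives of $\Psi_0$ are bounded, so
$$\|F_\theta-F_{\theta'}\|_*\le C\|\theta-\theta'\|_\infty.$$
Set $f_\theta=\delta(F_\theta+1)/(c_1\kappa^2)$. For $\delta\le cJ^{-3}$, this belongs to $\mathcal L_d$ and satisfies (1) and (2) with $\Lambda=C\delta J^2$. The dimension is $1+m+3k\le Cm\ln m$. □

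### B.3. Proofs of Theorems 1 and 2 and Corollary 1

The upper bounds in both theorems are Lemma A.4.

**Theorem 1.** Choose $J=\lfloor c\delta^{-2}\rfloor$, with $c$ small enough that the stationarity threshold in Proposition 1 is at least $3\delta$. Since $\ln m=J\ln10$, Lemma A.3 gives
$$N_{\rm pert},\ N_{\rm stab}\ge c\,2^{J/4}J^{-3/2},\qquad N_{\rm rep}\ge c\,2^{J/2}J^{-4}.$$
For small $\delta$, both bounds are at least $\exp(c\delta^{-2})$. □

**Theorem 2.** Choose the largest $m=4^J$ for which the dimension bound in Proposition 2 is at most $d$. Then $m\ge cd/\ln d$ and $J\le\ln d$. Apply that proposition with threshold $3\delta$, and then Lemma A.3:
$$N_{\rm pert},\ N_{\rm stab}\ge\frac{c}{\delta J^2}\sqrt{\frac m{\ln m}}\ge\frac{c\sqrt d}{\delta\ln^3d},\qquad N_{\rm rep}\ge\frac{cm}{J^4\ln m}\ge\frac{cd}{\ln^6d}.\qquad\square$$

**Corollary 1.** Theorem 1 forces $\delta\ge c(\ln n)^{-1/2}$ for full-batch algorithms. The proof of Lemma A.4 gives $\epsilon_{stab}\le2^{K+1}/n$ for exact gradient descent, which attains this order.

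For the minibatch bound we use the coupling argument of [3]. Run Algorithm 1 without noise, drawing $B=K$ examples uniformly from $S$ at each step. Two runs on neighboring samples coincide unless the changed example is drawn, which has probability at most $K^2/n$. All iterates have norm at most $K$, so every test loss at an output lies in $[0,K+1]$. Hence
$$\epsilon_{stab}\le(K+1)K^2/n\le C\delta^{-6}/n.\qquad\square$$
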